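# Outperforming Multiserver SRPT by a Margin That Does Not Vanish in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grosof and Hurtado-Lange proved that multiserver SRPT (SRPT-$k$) does not minimize mean response time in the M/G/$k$ queue. The margin certified by their proof tends to zero as the load $\rho$ tends to 1. We show that the best achievable margin does not. Fix any $k\ge2$, any job size distribution with finite mean, and any $\rho_0\in(0,1)$. Then there is a constant $c>0$ such that SRPT-$k$ can be beaten by at least $c$ at every load in $[\rho_0,1)$.

We also analyze Practical SEK, the one-parameter policy that they evaluated only by simulation. At every load and for every such distribution, it beats SRPT-$k$ once its threshold is small enough. For bounded job sizes, one small threshold achieves a constant fraction of the best possible improvement throughout $[\rho_0,1)$. Our constants depend on $k$, the distribution and the load range, and we do not compute them.

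## 1 Introduction

With one server and known job sizes, Shortest Remaining Processing Time (SRPT) minimizes mean response time [1]. With $k$ servers, the natural analogue is SRPT-$k$, which serves the $k$ jobs closest to completion. Under a tail condition close to finite variance, the ratio of its mean response time to the optimum tends to 1 in heavy traffic [2].

Grosof and Hurtado-Lange [3] showed that SRPT-$k$ is nevertheless never exactly optimal for $k\ge2$. Their policy, SEK-SMOD, has strictly smaller mean response time at every load and for every job size distribution. Their theorem leaves two questions open.

The first is the size of the improvement. Their proof certifies a bounded gain each time the policy diverges from SRPT-$k$. Divergences occur only in nearly empty states, which are visited at rate $O(1-\rho)$. The certified margin is therefore $O(1-\rho)$, and SRPT-$k$ could still be within an additive $o(1)$ of optimal as $\rho\to1$.

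The second is whether a simple policy suffices. SEK-SMOD must track a simulated SRPT-$k$ system. The simulations in [3] use a simpler rule, Practical SEK, which their proof does not cover.

We answer both questions, for every fixed $k\ge2$ and every fixed job size distribution with finite mean. Our contributions are:

1. For each $\rho_0>0$, SRPT-$k$ can be beaten by an additive margin that is uniform over $\rho\in[\rho_0,1)$ (Theorem 4.1).
2. At every load, Practical SEK beats SRPT-$k$ for all sufficiently small thresholds (Theorem 4.2).
3. For unbounded job sizes, a new policy, Swap-and-Settle, keeps a constant margin at all loads close to 1 (Theorem 4.3).
4. For bounded job sizes, the additive suboptimality of SRPT-$k$ is $\Theta(1)$ as $\rho\to1$. Practical SEK with a small fixed threshold attains this order (Corollary 4.4).

### 1.1 Challenges in keeping a margin

The gain in [3] comes from using a server that would otherwise idle. Idle servers are rare in heavy traffic. A constant margin therefore requires either rare divergences that are each worth order $1/(1-\rho)$, or divergences that help while many jobs are waiting.

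Divergences of the second kind recover no idle time. They only move service from one job to another. The effect can spread through a long busy period, and its sign is unclear.

Practical SEK poses a separate difficulty. It never repairs an unlucky divergence. It also diverges when the largest job is very small or very large, two cases that SEK-SMOD excludes.

### 1.2 Overcoming these challenges

Suppose one job is made slightly larger. It finishes later, so the job that replaces it in service finishes later, and so on. The marginal cost of the extra work is the length of this *chain* of delayed jobs.

To analyze Practical SEK, we bound expected chain lengths from above and below. For bounded sizes both bounds have order $1/(1-\rho)$, which offsets the rarity of divergences.

For unbounded sizes, we study SRPT-$k$ in front of an infinite backlog of large jobs. We show by contradiction that in some state it pays to serve a waiting job briefly in place of a job in service. In the real system, we use two very large jobs to absorb the remaining effects of this swap. The gain then does not depend on the rest of the queue, so it survives as $\rho\to1$.

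## 2 Prior work

### 2.1 SRPT-$k$ and its optimality gap

Leonardi and Raz [4] analyzed SRPT-$k$ under adversarial arrivals. Grosof, Scully and Harchol-Balter [2] gave the first stochastic bounds. Additive upper bounds of order $k\log\frac1{1-\rho}$ on its suboptimality appear in [5, 6]. Heavy-traffic optimality results have since been extended to the generalized switch [7].

Grosof [8] posed the moderate-load case as an open problem. Wang and Grosof [9] proved lower bounds on the mean response time of every policy. All of these results limit how much can be gained over SRPT-$k$, whereas our theorems guarantee a gain.

### 2.2 SEK and relative analysis

The SEK rule and its empirical advantage appear in work of Grosof and Wang [10]. The closest work to ours is [3], from which we take Practical SEK and the method of accounting for one divergence at a time. Our Lemma 6.1 is a relative of their dominance and zig-zag lemmas. Our settlement procedure plays the role of their repair policy, SMOD. Favoring large jobs has also been used to improve the response time tail [11].

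### 2.3 Perturbation analysis

Following a small delay along a sample path is the idea of infinitesimal perturbation analysis [12]. Valuing a divergence by its effect under the baseline policy is the idea of policy improvement [13]. Our contribution is the estimates that make these methods work for SRPT-$k$, uniformly in the load.

## 3 Model and definitions

There are $k\ge2$ servers of unit speed. This differs from the speed $1/k$ used in [3] only in the unit of time. Jobs arrive as a Poisson process of rate $\lambda$. Their initial sizes are i.i.d. copies of $S>0$, with distribution function $F$ and finite mean. We write
$$\lambda^*=k/\mathbb E[S],\qquad \rho=\lambda/\lambda^*,$$
and we vary the load by varying $\lambda$.

A job's *size* means its remaining size. Policies see sizes, may preempt at no cost, and may keep auxiliary state. We write $N$ for the number of jobs, $W$ for their total size, $T$ for response time, and $A(t)$ for the number of arrivals by time $t$. Little's law gives $\mathbb E[N]=\lambda\mathbb E[T]$.

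A state is a multiset of sizes. The distance $\|s-s'\|$ is the $\ell_1$ distance between the sorted size vectors, padded with zeros. Throughout, we fix $z>0$ such that the interval $J=(z,2z)$ has $\mathbb P(S\in J)>0$.

SRPT-$k$ breaks ties by arrival order. A job is *ahead of* another if it has higher priority, and *behind* it otherwise. Whenever a job is served, so is every job ahead of it. Hence two jobs never change order, and the gap between their sizes never shrinks. Also, the jobs ahead of a given job form an SRPT-$k$ system of their own. We process simultaneous completions one at a time, in priority order.

### 3.1 Defining the policies

**Definition 3.1 (Practical SEK [3]).** Fix a threshold $\epsilon>0$. The policy follows SRPT-$k$ until exactly $k+1$ jobs are present, with sizes
$$a_1\le\dots\le a_k\le\epsilon<x.$$
It then *diverges*, serving every job except the one of size $a_k$ until the next arrival or completion. After that it applies the same rule again.

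We write $a_k\le\epsilon$, where [3] has a strict inequality, so that each divergence has a first instant.

**Definition 3.2 (Swap-and-Settle, SAS).** The parameters are a *target* $q=(q_1\le\dots\le q_{n^*})$, ranks $j\le k<i\le n^*-k$, and $\delta,\eta\in(0,1)$. We require $q_1>\delta+\eta$ and $q_{n^*}\ge q_{n^*-k+1}+2$.

SAS simulates a *reference* SRPT-$k$ system with the same arrivals, and copies it outside *episodes*. An episode starts whenever none is in progress and the $n^*$ smallest jobs are within distance $\eta$ of $q$. Let $g$ and $g'$, the *guards*, be the jobs then of ranks $n^*-k+1$ and $n^*$. The episode has three stages.

- **Swap.** Serve the job of rank $i$ in place of the job of rank $j$, for time $\delta$ or until an arrival.
- **First settlement,** until $g$ completes in the reference. Call a job *lower* if the reference places it ahead of $g$. Run SRPT-$k$ on the lower jobs. Copy the reference on all other jobs, with two exceptions. When the lower jobs use one more server than in the reference, do not serve $g$. When they use one fewer, serve $g'$.
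- **Second settlement,** until $g'$ completes in the reference. Now call a job lower if the reference places it ahead of $g'$. Run SRPT-$k$ on the lower jobs. Copy the reference on all other jobs, except that $g'$ is not served when the lower jobs use one more server.

Lemma 6.3 shows that this schedule is feasible and that the two systems agree when the episode ends.

### 3.2 Defining chain length

**Definition 3.3.** Put a *mark* on one job of an SRPT-$k$ system. When the marked job completes, the mark passes to the job that enters service in its place. If no job is waiting, the mark disappears.

Let $H_t$ be the number of marked completions by time $t$, and let $H=H_\infty$ be the *chain length*. When the initial state is a single marked job of size $v$, we write $H_t(v)$ and $\Phi(v)=\mathbb E[H_\infty(v)]$.

We sometimes use two marks, $+$ and $-$, each following this rule. They *merge* when they land on the same job.

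## 4 Main results

In every statement, $k\ge2$ and $F$ are fixed, and $F$ has finite mean.

**Theorem 4.1.** For every $\rho_0\in(0,1)$ there is $c=c(k,F,\rho_0)>0$ such that, at every load $\rho\in[\rho_0,1)$, some policy $\pi$ satisfies
$$\mathbb E[T^\pi]\le\mathbb E[T^{\mathrm{SRPT}\text{-}k}]-c.$$

The restriction $\rho\ge\rho_0$ is necessary, because the mean waiting time under SRPT-$k$ vanishes as $\rho\to0$. The theorem follows from one result for each policy.

Call a load range $I$ *admissible* in either of two cases:

- $I=[\rho_0,\rho_1]\subset(0,1)$, and $F$ is arbitrary.
- $I=[\rho_0,1)$ with $\rho_0>0$, and $F$ has bounded support.

**Theorem 4.2.** For every admissible range $I$ there are $c,\epsilon_0>0$ such that Practical SEK with any threshold $\epsilon\in(0,\epsilon_0]$ satisfies
$$\mathbb E[T^{\mathrm{SEK}}]\le\mathbb E[T^{\mathrm{SRPT}\text{-}k}]-c\,\epsilon^k\qquad\text{for all }\rho\in I.$$

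Taking $I$ to be a single load recovers the conclusion of [3, Theorem 4.1], with Practical SEK in place of SEK-SMOD.

**Theorem 4.3.** If $F$ has unbounded support, there are $c>0$, $\rho_1<1$ and one choice of SAS parameters such that
$$\mathbb E[T^{\mathrm{SAS}}]\le\mathbb E[T^{\mathrm{SRPT}\text{-}k}]-c\qquad\text{for all }\rho\in[\rho_1,1).$$

We prove that these parameters exist, but we give no formula for them.

**Corollary 4.4.** Suppose $S\le B$ almost surely, and take $c,\epsilon_0$ from Theorem 4.2 with $I=[\rho_0,1)$. For all $\rho\in I$ and $\epsilon\in(0,\epsilon_0]$,
$$c\,\epsilon^k\le\mathbb E[T^{\mathrm{SRPT}\text{-}k}]-\mathbb E[T^{\mathrm{SEK}}]\le\mathbb E[T^{\mathrm{SRPT}\text{-}k}]-\inf_\pi\mathbb E[T^\pi]\le kB+\frac{\mathbb E[S]}{\rho_0}.$$

### 4.1 Proof outline

Section 6 proves three facts that hold on every sample path. It does not rely on Section 5.

- SRPT-$k$ is monotone in its initial state, and never increases the distance between two states (Lemma 6.1).
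- The derivative of $\int_0^tN$ with respect to one job's size is $H_t$ (Lemma 6.2).
- The cost of settlement is proportional to the distance that remains between the two systems (Lemma 6.3).

Section 5.1 estimates chain lengths. Section 5.2 shows that the good divergences of Practical SEK gain order $\epsilon^k/(1-\rho)$ per busy cycle, and that the others lose an arbitrarily small multiple of this. Section 5.3 finds a profitable swap in front of an infinite backlog. Section 5.4 moves that swap into the real system.

## 5 Stochastic proofs

### 5.1 Estimating chain length

We start with two drift bounds. The first is a tagged-job bound in the style of [2]. The second adapts the Lyapunov function in the appendix of [3].

**Lemma 5.1.**

(a) Under SRPT-$k$, a job of size $v$ with $n$ jobs ahead of it completes in expected time at most
$$\frac{(n+k)v}{k-\lambda\mathbb E[S;S<v]},$$
provided the denominator is positive.

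(b) Let $\rho<1$, and choose $r>0$ with $2\lambda\mathbb E[(S-r)^+]\le1-\rho$. Under any policy that always serves $\min(N,k)$ jobs, a state with work $W$ empties in expected time at most $(3W+2re^{\lambda r})/(1-\rho)$.

*Proof.* (a) Consider $k$ times the job's size plus the work ahead of it. This quantity starts at no more than $(n+k)v$. Service lowers it at rate at least $k$, and only arrivals smaller than $v$ raise it.

(b) Let $\psi(v)=v+k(v-r)^+$, and let $U$ be the sum of $\psi$ over all jobs. Arrivals raise $U$ at mean rate at most $k-k(1-\rho)/2$. Service lowers $U$ at rate at least $k$, unless there are fewer than $k$ jobs and all have size at most $r$.

From such an exceptional state, the system empties within time $r$ with probability at least $e^{-\lambda r}$. So the expected time spent in exceptional states before emptying is at most $re^{\lambda r}$. The emptying time $\tau$ therefore satisfies
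$$\tfrac12k(1-\rho)\mathbb E[\tau]\le(k+1)W+kre^{\lambda r}.\qquad\square$$

In the next two lemmas and in Section 5.2, the load lies in a fixed admissible range $I$. Constants $c,C>0$ depend only on $k$, $F$ and $I$. Sizes never exceed the supremum of the support of $F$.

**Lemma 5.2.** If there are $n$ jobs and the marked job is among the first $2k$, then $\mathbb E[H]\le Cn/(1-\rho)$.

**Lemma 5.3.** For each $v_0>0$ there is $\gamma(v_0)>0$, independent of $\rho\in I$, such that $\Phi(v)\ge1+\gamma(v_0)/(1-\rho)$ for all sizes $v\ge v_0$.

The proofs are in Appendices A and B. The bound in Lemma 5.2 does not depend on the sizes present, which is what lets us handle infinite variance.

**Lemma 5.4.** Let $m(t)=\mathbb E[N(t)]$ for SRPT-$k$ started empty.

(a) For $\rho<1$, $m(t)$ increases to $\mathbb E[N^{\mathrm{SRPT}\text{-}k}]$, which is finite.

(b) At $\lambda=\lambda^*$, there is a time $t$ such that $\{v>2z:\mathbb E[H_t(v)]>2\}$ has positive Lebesgue measure.

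*Proof.* Let $N^S$ be the number of jobs when the system starts with one job of size $S$. Conditioning on the first arrival gives $m'=\lambda(\mathbb E[N^S]-m)$. Integrating and applying Lemma 6.2 gives, for every $\lambda$,
$$m(t)=\lambda\int_0^\infty\mathbb E[H_t(v)]\,\mathbb P(S>v)\,dv.\tag{1}$$
By Lemma 6.1, $m(t)$ is nondecreasing in both $t$ and $\lambda$. For $\rho<1$, it is bounded by (1) and Lemma 5.2. The system is regenerative by Lemma 5.1(b), so (a) follows.

Suppose (b) fails. Considering the event of no arrivals for time $2z$ gives
$$\mathbb E[H_{t+2z}(v+2z)]\ge e^{-2\lambda^*z}\,\mathbb E[H_t(v)].$$
So (1) yields $m(t)\le2ke^{2\lambda^*z}$ at $\lambda^*$, for all $t$. By monotonicity in $\lambda$, $\mathbb E[N^{\mathrm{SRPT}\text{-}k}]$ is then bounded over $\rho<1$.

This contradicts a standard logarithmic lower bound (compare [14]), which we derive for completeness. Let $U_r$ be the remaining work of jobs whose initial size is at most $r$, and let $\rho_r=\lambda\mathbb E[S;S\le r]/k$. Then $N\ge\int_0^\infty U_rr^{-2}dr$. Also, $U_r$ is at least the workload of one server of speed $k$ fed by those jobs. The Pollaczek–Khinchine formula gives
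$$\mathbb E[N]\ge\int_0^\infty\frac{\lambda\mathbb E[S^2;S\le r]}{2k(1-\rho_r)r^2}\,dr\ge\frac{\lambda}{2k}\mathbb E\Big[\frac S{1-\rho_S}\Big]\ge\frac12\log\frac1{1-\rho}.\qquad\square$$

### 5.2 Practical SEK

Let $s$ be a state in which a divergence starts. Run two systems from $s$ with the same arrivals. System $R$ uses SRPT-$k$. System $D$ makes this one divergence and then uses SRPT-$k$. The *value* of the divergence is
$$G(s)=\mathbb E\int_0^\infty(N^R-N^D)\,dt.$$
A *cycle* starts with an empty system and ends at the time $\tau$ when Practical SEK next becomes empty. By Lemma 5.1(b), $\mathbb E[\tau]\le C/(1-\rho)$.

**Lemma 5.5.** If $s_1,s_2,\dots$ are the states in which the divergences of one cycle start, then
$$\mathbb E[N^{\mathrm{SRPT}\text{-}k}]-\mathbb E[N^{\mathrm{SEK}}]=\frac{\mathbb E\sum_lG(s_l)}{\mathbb E[\tau]}.$$

*Proof.* A divergence ends either with an arrival or with at most $k$ jobs present. So at most one divergence starts between consecutive arrivals, and the number per cycle has finite mean.

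Let $\pi_l$ make only the first $l$ divergences of the first cycle, and otherwise use SRPT-$k$. A divergence changes two sizes by at most $\epsilon$, in a state with at most $k+2\le2k$ jobs. By Lemmas 6.2 and 5.2,
$$\mathbb E\int_0^\infty|N^{\pi_{l-1}}-N^{\pi_l}|\,dt\le\frac{C\epsilon}{1-\rho}\,\mathbb P(s_l\text{ exists}).$$
We may therefore sum over $l$ to get
$$\mathbb E\int_0^\infty(N^{\pi_0}-N^{\pi_\infty})\,dt=\mathbb E\sum_lG(s_l).$$
After time $\tau$, the policy $\pi_\infty$ is SRPT-$k$ started empty. Hence
$$\mathbb E\int_0^t(N^{\pi_0}-N^{\pi_\infty})\,du=\mathbb E\int_{(t-\tau)^+}^tm(u)\,du-\mathbb E\int_0^{\min(\tau,t)}N^{\mathrm{SEK}}\,du.$$
By Lemma 5.4(a) and renewal-reward, the right side tends to $\mathbb E[\tau]\big(\mathbb E[N^{\mathrm{SRPT}\text{-}k}]-\mathbb E[N^{\mathrm{SEK}}]\big)$. $\square$

**Lemma 5.6.** A divergence from $s=(a_1,\dots,a_k,x)$ has $G(s)\ge-C\epsilon^k/(1-\rho)$. If $x\ge v_0+\epsilon$, then
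$$G(s)\ge\frac{a_1}{1-\rho}\big(e^{-\lambda\epsilon}\gamma(v_0)-C\epsilon^{k-1}\big).$$

*Proof.* Let the divergence start at time 0 and last $\zeta\le a_1$. Until $\zeta$, both systems have $k+1$ jobs. At time $\zeta$, start a third SRPT-$k$ system $O$, with the same arrivals, in which all $k+1$ original sizes have been reduced by $\zeta$. System $R$ is $O$ with the $x$ job enlarged by $\zeta$. System $D$ is $O$ with the $a_k$ job enlarged by $\zeta$.

*The gain.* By Lemma 6.1(c), $\int_\zeta^\infty(N^R-N^O)\ge\zeta$. Suppose no job arrives by time $\epsilon$. Then $\zeta=a_1$, and at time $\epsilon$ the systems $O$ and $R$ each hold one job, of sizes $x-\epsilon$ and $x-\epsilon+a_1$. The expected integral from then on is $\int_{x-\epsilon}^{x-\epsilon+a_1}\Phi(v)\,dv$. So if $x\ge v_0+\epsilon$, Lemma 5.3 gives
$$\mathbb E\int_\zeta^\infty(N^R-N^O)\ge\mathbb E[\zeta]+\frac{a_1e^{-\lambda\epsilon}\gamma(v_0)}{1-\rho}.$$

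*The loss.* By Lemma 6.2, $\int_\zeta^\infty(N^D-N^O)$ is the integral of $H$ over $v\in(a_k-\zeta,a_k)$, where the $a_k$ job of $O$ is marked and given size $v$. The other $k-1$ small jobs complete before it. If it completes before the $(k-1)$st arrival, at most $k-1$ other jobs remain, so $H=1$.

This happens whenever at most $k-2$ jobs arrive in $[0,4\epsilon]$. Indeed, at most $2k\epsilon$ work is then placed ahead of the marked job. It therefore waits at most $2\epsilon$ and completes by time $\zeta+3\epsilon\le4\epsilon$.

The remaining event has probability at most $(4\lambda\epsilon)^{k-1}$. On it, apply Lemma 5.2 at the $(k-1)$st arrival, which occurs no earlier than $\zeta$ and leaves at most $2k$ jobs present. This gives
$$\mathbb E\int_\zeta^\infty(N^D-N^O)\le\mathbb E[\zeta]+\frac{Ca_1\epsilon^{k-1}}{1-\rho}.$$
Subtracting the loss from the gain proves both claims. $\square$

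**Lemma 5.7.** Let $\epsilon<z/4$ and $0<x_1\le z$.

(a) With probability at least $c\epsilon^{k-1}$, a cycle contains a divergence with $a_1\ge\epsilon/2$ and $x>z$.

(b) The expected number of divergences with $x\le x_1$ in a cycle is at most $CF(x_1)$.

*Proof.* (a) Measure time from the first arrival, and require the following.

- The first $k+1$ sizes lie in $J$, and $S_1\ge\dots\ge S_k$.
- For $2\le l\le k$, job $l$ arrives in the window $S_1-S_l+\big(\frac{(l-1)\epsilon}{2k},\frac{l\epsilon}{2k}\big)$.
- Job $k+1$ arrives in $(S_1-z/2,\,S_1-z/4)$, and no other job arrives by time $S_1$.

The windows are disjoint and in the right order, so this event has probability at least $c\epsilon^{k-1}$. On it, the first $k$ jobs are due to complete in $[S_1,S_1+\epsilon/2]$, and job $k+1$ waits. The required divergence starts when the largest of the first $k$ jobs reaches size $\epsilon$.

(b) Call a time *light* if every job present has size at most $x_1$. Charge each divergence with $x\le x_1$ to the most recent arrival. No arrival is charged twice. From that arrival until the divergence, SRPT-$k$ runs with more than $k$ jobs, so the largest size does not change. Hence the arrival had size at most $x_1$ and occurred at a light time.

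Apart from the first, a light period begins when the largest job is in service and reaches size $x_1$. At most $k+1$ jobs are then present. So with probability at least $e^{-\lambda(k+1)z}$, the cycle ends with no further arrival. The expected number of light periods is therefore at most $C$.

Each light period ends by the next arrival larger than $x_1$. On average it contains at most $F(x_1)/(1-F(x_1))\le CF(x_1)$ other arrivals. $\square$

*Proof of Theorem 4.2.* For small $\epsilon$, Lemma 5.6 with $v_0=z/2$ gives the divergence of Lemma 5.7(a) a value of at least $c\epsilon/(1-\rho)$.

Fix $x_1\le z$. Once $\epsilon$ is small enough in terms of $x_1$, Lemma 5.6 with $v_0=x_1/2$ shows that every divergence with $x>x_1$ has nonnegative value. Therefore
$$\mathbb E\sum_lG(s_l)\ge\frac{\big(c-CF(x_1)\big)\epsilon^k}{1-\rho},$$
where $c$ and $C$ do not depend on $x_1$. Since $F(0)=0$, we can choose $x_1$ with $CF(x_1)\le c/2$, and then choose $\epsilon_0$. Lemma 5.5, the bound $\mathbb E[\tau]\le C/(1-\rho)$ and Little's law finish the proof. $\square$

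### 5.3 A profitable swap in the saturated system

In this subsection and the next, $F$ has unbounded support. In this subsection, $\lambda=\lambda^*$.

By Lemma 5.4(b) and monotone convergence, we can fix a time $t$, an integer $\nu\ge1$ and a level $B>2z$ such that
$$\mathbb E\big[H_t(v);\ A(t)<\nu\text{ and all arrivals by time }t\text{ have size at most }B\big]>2\tag{2}$$
for a positive-measure set of $v\in(2z,B)$. Fix $L$ in the support of $F$ with $L\ge(\nu+3)B+3$. In particular, $L\ge8z$.

The *saturated system* runs SRPT-$k$ on a finite *list* of sizes in $[0,L]$, followed by an infinite *backlog* of jobs of size $L$. Arrivals of size at least $L$ go behind the backlog, and we ignore them. The other arrivals bring work at rate $\lambda^*\mathbb E[S;S<L]<k$. Over a bounded time interval a long finite backlog behaves identically, so Lemmas 6.1 and 6.2 apply.

For lists $s,s'$ of equal length and equal sum, define the *saving* of $s'$ over $s$ as
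$$\Delta(s,s')=\mathbb E\int_0^\infty(N-N')\,dt.$$
Here $N-N'$ means the number of completions from $s'$ minus the number from $s$, with zero entries counted as completed.

At a later time $u$, we extend both lists by the new arrivals and by the same number of backlog jobs, enough to cover all those served. The sums stay equal, because no server idles. A list of initial length $n$ then has length at most $n+A(u)+k+ku/L$.

**Lemma 5.8.** There is a constant $C=C(k,F,L)$ with the following properties.

(a) Two marks, placed on jobs with sizes in $(0,L)$ in a list of length $n$, merge in expected time at most $Cn$.

(b) For lists of length $n$ and equal sum, $\mathbb E\int_0^\infty|N-N'|\,dt\le Cn\|s-s'\|$.

The proof is in Appendix C. Part (b) shows that $\Delta$ is well defined.

A *script* is a finite deterministic sequence of arrivals whose sizes lie in $(0,L]$ and in the support of $F$, together with a time at which the backlog is inserted. A state is *reachable* if some script produces it from the empty system, after the backlog is inserted and at a time with no arrival or completion. In a reachable state, every job in service is strictly smaller than every waiting job.

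For jobs $i$ and $j$ in the list, with unit vectors $e_i$ and $e_j$, let
$$D(s;i,j)=\limsup_{\delta\downarrow0}\frac{\Delta(s,\ s-\delta e_i+\delta e_j)}{\delta}.$$

**Lemma 5.9.** Some reachable state $s$ has a waiting job $i$ of size less than $L$, and a job $j$ in service, such that $D(s;i,j)>0$.

*Proof.* Suppose that $D(s;i,j)\le0$ in all such cases.

**Step 1: a bound for two jobs in service.** Let $s$ be reachable. Let $j$ be the last job in service, and let $i\ne j$ be in service with size greater than $2z$. We claim that
$$D(s;i,j)\le1.\tag{3}$$

Take $z'\in J$ in the support of $F$. Let $p$ be the number of jobs of $s$ smaller than $z'$, so $p\le k-2$. Extend the script as follows. Add $k-p$ jobs of size $z'$ at once. Add one more job of size $z'$ whenever one of the $p$ small jobs completes. This keeps all servers on these jobs, and after time $z'$ the state is again $s$.

For small $\theta>0$, the state $s^\theta$ at time $z'-\theta$ is reachable. In it, $i$ is waiting and some job $b$ of size $\theta$ is in service.

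Compare $s^\theta$ with $s^\theta-\delta e_i+\delta e_b$ for small $\delta$, supposing that no job arrives for time $\theta+\delta$. In the second system, $b$ completes $\delta$ later and keeps $j$ out of service during that time. The two systems thus reach the same pair of states that $s$ and $s-\delta e_i+\delta e_j$ reach after time $\delta$ without arrivals.

An arrival intervenes with probability $O(\theta+\delta)$, and then the conditional saving is $O(\delta)$ by Lemma 5.8(b). Hence
$$\Delta(s^\theta,s^\theta-\delta e_i+\delta e_b)=-\delta+\Delta(s,s-\delta e_i+\delta e_j)+O\big((\theta+\delta)\delta\big).$$
It follows that $0\ge D(s^\theta;i,b)\ge D(s;i,j)-1-O(\theta)$. Letting $\theta\downarrow0$ proves (3).

**Step 2: a family of states.** For $v\in(2z,B)$, consider the list of length $k$
$$s_v=(v,\ L-B-2,\dots,L-B-2,\ L-1-v).$$
Call its first job $x$ and its last job $y$. This state is reachable: let $k$ jobs of size $L$ arrive at suitable times, followed by the backlog.

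Fix $v_1\in(2z,B)$ and let $f(v)=\Delta(s_v,s_{v_1})$. By Lemma 5.8(b), $f$ is Lipschitz. Since $s_{v-\delta}=s_v-\delta e_x+\delta e_y$, (3) gives
$$f'(v)\le1\quad\text{for almost every }v.\tag{4}$$

**Step 3: a lower bound on $f'$.** Choose $v$ satisfying (2) and (4). By Fubini's theorem, we may also assume that $v$ almost surely avoids the exceptional sets of Lemma 6.2 for all integer horizons.

Start from $s_v$, with mark $+$ on $x$ and mark $-$ on $y$. Let $\sigma$ be the time of the first $+$ completion that either is the $\nu$th, or passes the mark to a job larger than $B$. Let $H^+$ count the $+$ completions up to and including $\sigma$. By Lemma 5.1(a), $\mathbb E[\sigma]<\infty$.

Before $\sigma$, a job larger than $B$ is served only while the $+$ job is served, which is for total time at most $\nu B$. So the $k-1$ large jobs of $s_v$ and all backlog jobs stay larger than $2B$. The job $y$ stays larger than $2B+1$.

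On the event in (2), $x$ and the arrivals therefore evolve until $\min(\sigma,t)$ as they would alone. If $\sigma\le t$, then either $H^+=\nu$, or the mark would have disappeared at $\sigma$ in the system without the large jobs. In every case $H^+\ge H_t(v)$ on this event. Thus $\mathbb E[H^+]>2$.

For $\xi\in(0,1)$, the strong Markov property at $\sigma+\xi$ gives
$$f(v+\delta)-f(v)=\mathbb E\Big[\int_0^{\sigma+\xi}(N^{v+\delta}-N^v)\,du-\Delta\big(s_v(\sigma+\xi),s_{v+\delta}(\sigma+\xi)\big)\Big].$$
By Lemmas 6.1 and 5.8(b), the quantity in brackets is at most $\delta Y$ in absolute value. Here $Y=C(1+\sigma+A(\sigma+1))$ is integrable.

Let $E_\xi$ be the event that the system started from $s_v$ has no arrival or completion in $(\sigma,\sigma+\xi]$. On $E_\xi$, the state $s=s_v(\sigma+\xi)$ is almost surely reachable, and the $+$ job, call it $j$, is the last job in service. By Lemma 6.2, for all small enough $\delta$ the integral equals $\delta H^+$ and
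$$s_{v+\delta}(\sigma+\xi)=s-\delta e_y+\delta e_j.$$
There are three cases.

- If $j=y$, the two states are equal.
- If $y$ is waiting, then $D(s;y,j)\le0$ by our supposition.
- If $y\ne j$ is in service, then $D(s;y,j)\le1$ by (3).

Fatou's lemma gives $f'(v)\ge\mathbb E[H^+-1;E_\xi]-\mathbb E[Y;E_\xi^c]$. Letting $\xi\downarrow0$ gives $f'(v)\ge\mathbb E[H^+]-1>1$, which contradicts (4). $\square$

### 5.4 Swap-and-Settle

Take $s,i,j$ from Lemma 5.9. For small $\delta$, let $\hat s$ be the state $\delta$ time units earlier in the same script. From $\hat s$, serve $i$ in place of $j$ for time $\delta$ or until an arrival, and then use SRPT-$k$. By Lemma 5.8(b), the expected saving $\Gamma$ over SRPT-$k$ satisfies
$$\Gamma\ge e^{-\lambda^*\delta}\Delta(s,s-\delta e_i+\delta e_j)-O(\delta^2).$$
Fix $\delta<1$, smaller than every positive size in $\hat s$, for which $\Gamma>0$.

Choose $L'\ge L+2$ in the support of $F$. Given a horizon $h\ge1$, let the target $q$ consist of:

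- the sizes of $\hat s$ that lie in $(0,L)$;
- $\lceil kh/(L-1)\rceil+k+2$ copies of $L$;
- $k-1$ copies of $L'$.

Its length is $n^*=O(h)$. The swap uses the ranks of $i$ and $j$.

**Lemma 5.10.** There are $h$, $\eta$ and $\lambda_1<\lambda^*$ such that, for every $\lambda\in[\lambda_1,\lambda^*)$ and every state that starts an episode,
$$\mathbb E\int_{\text{episode}}(N^{\mathrm{SRPT}\text{-}k}-N^{\mathrm{SAS}})\,dt\ge\Gamma/2.$$

*Proof.* Let $p$ be the vector of the $n^*$ smallest sizes when the episode starts. By time $h$, at most $kh/(L-1)$ of the jobs of size near $L$ complete. So both systems keep at least $k$ lower jobs until time $h$. Up to that time, SAS simply swaps and then uses SRPT-$k$. Neither system serves $g$ or any job behind it.

Let $d(h)$ be the distance between the two systems at time $h$. Since $F$ is unbounded, Lemma 5.1(a) applies to $g'$ uniformly in $\lambda\le\lambda^*$. Given the history up to $h$, the expected number of later arrivals in the episode is therefore at most $C(n^*+A(h))$. By Lemma 6.3, the expected saving is at least
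$$\Psi_h(p,\lambda)=\mathbb E\Big[\int_0^h(N^{\mathrm{SRPT}\text{-}k}-N^{\mathrm{SAS}})\,dt-C_0\big(n^*+A(h)\big)d(h)\Big],$$
where $C_0$ does not depend on $h$ or $\lambda$. The jobs outside $p$ do not affect $\Psi_h$.

At $(p,\lambda)=(q,\lambda^*)$, the two systems behave like saturated systems until time $h$. By Lemma 5.8(b), the expected integral tends to $\Gamma$ as $h\to\infty$.

For the other term, let $\zeta\le\delta$ be the length of the swap. At time $\zeta$, interpolate between the two states by moving $\theta\in(0,\zeta)$ units of work from $i$ to $j$. Mark these two jobs, and let $\tau_\theta$ be the time at which the marks merge. Lemma 6.2 gives
$$d(h)\le2\int_0^\zeta\mathbf 1\{\tau_\theta>h\}\,d\theta.$$
Therefore
$$\mathbb E\big[(n^*+A(h))d(h)\big]\le C\,\mathbb E\int_0^\zeta\big(\tau_\theta+A(\tau_\theta)\big)\mathbf 1\{\tau_\theta>h\}\,d\theta.$$
This tends to 0 by Lemma 5.8(a), Wald's identity and dominated convergence.

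Fix $h$ with $\Psi_h(q,\lambda^*)>3\Gamma/4$. By Lemma 6.1, $\Psi_h$ is Lipschitz in $p$ near $q$, uniformly in $\lambda\le\lambda^*$. It is continuous in $\lambda$, since its integrand depends only on arrivals in $[0,h]$ and is bounded by a linear function of $A(h)$. So $\Psi_h\ge\Gamma/2$ near $(q,\lambda^*)$, which gives $\eta$ and $\lambda_1$. $\square$

**Lemma 5.11.** There is $c>0$ such that, for all $\lambda\in[\lambda^*/2,\lambda^*)$, SRPT-$k$ spends a fraction at least $c$ of its time with its $n^*$ smallest jobs within distance $\eta$ of $q$.

*Proof.* In the script for $\hat s$, replace the backlog by a suitable finite number of jobs of size $L$ and by $k-1$ jobs of size $L'$. This arrival sequence produces $q$ from the empty system, at some time $t_0$. Put $\ell=L'+t_0+2$ and $r=(k+1)\ell$.

The mean number of servers working on jobs of size at most $r$ is $\lambda\mathbb E[\min(S,r)]$. So there are fewer than $k$ such jobs for a fraction of time at least
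$$1-\mathbb E[\min(S,r)]/\mathbb E[S],$$
which is positive because $F$ is unbounded.

Start from such a state, and suppose no job arrives. For time $k\ell$, jobs larger than $r$ stay larger than $\ell$. Each of the other jobs, of which there are at most $k-1$, is in service and has size at most $\ell$ for time at most $\ell$. So at some moment within time $k\ell$, determined by the state, every job is larger than $\ell$. With probability at least $e^{-\lambda^*k\ell}$, no job arrives before that moment.

For the next $t_0+1$ time units, these jobs stay larger than $L'+1$. They therefore do not interfere with the arrival sequence above. By Lemma 6.1, the outcome of that sequence is continuous in its sizes and arrival times.

All sizes in the sequence lie in the support of $F$. So with probability bounded below, the actual arrivals follow it closely enough to come within $\eta/2$ of $q$ at time $t_0$, and no other job arrives by time $t_0+1$. The state then stays within $\eta$ of $q$ for a further time $\eta/(2k)$. All these bounds are uniform in $\lambda$. $\square$

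*Proof of Theorem 4.3.* Take $\lambda\in[\max(\lambda_1,\lambda^*/2),\lambda^*)$. The two systems agree outside episodes, and the reference is nonempty during episodes. So the pair regenerates whenever the reference empties.

Every time counted in Lemma 5.11 lies in an episode. By Lemma 5.1(a), the conditional mean length of an episode is at most a constant $C$. Episodes therefore occur at long-run rate at least $c/C$. By Lemma 5.10 and renewal-reward,
$$\mathbb E[N^{\mathrm{SRPT}\text{-}k}]-\mathbb E[N^{\mathrm{SAS}}]\ge\frac{c\,\Gamma}{2C}.$$
Little's law finishes the proof. $\square$

### 5.5 Proofs of Theorem 4.1 and Corollary 4.4

*Proof of Theorem 4.1.* If $F$ is bounded, apply Theorem 4.2 on $[\rho_0,1)$. Otherwise, apply Theorem 4.3 on $[\rho_1,1)$, where we may assume $\rho_1\ge\rho_0$, and apply Theorem 4.2 on $[\rho_0,\rho_1]$. $\square$

*Proof of Corollary 4.4.* Only the last inequality remains. One server of speed $k$ can imitate any $k$-server policy, so SRPT on that server bounds every policy from below [1].

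Let $W_{\le r}$ be the total size of the jobs of size at most $r$. We use the identity $N=\int_0^\infty W_{\le r}\,r^{-2}dr$ from [5]. We also use [2, Lemma 5.2]: on every arrival sequence, $W_{\le r}$ under SRPT-$k$ exceeds its value under single-server SRPT by at most $kr$.

For $r\ge B$, the excess equals its value at $B$, so it is at most $kB$. For $r<B$, the excess is positive only when SRPT-$k$ is serving a job of size at most $r$. This has probability at most $\lambda r$. The difference in $\mathbb E[N]$ is therefore at most
$$\int_0^B\frac{kr\cdot\lambda r}{r^2}\,dr+\int_B^\infty\frac{kB}{r^2}\,dr=k\lambda B+k.$$
Divide by $\lambda$ and use $k/\lambda=\mathbb E[S]/\rho$. $\square$

## 6 Worst-case proofs

The results of this section hold for every arrival sequence.

### 6.1 SRPT-$k$ lemmas

**Lemma 6.1 (Interlacing).** Obtain $s'$ from $s$ by increasing one size by $\delta$, possibly from zero. Run SRPT-$k$ from both states with the same arrivals.

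(a) At all times, $N\le N'\le N+1$. The distance between the states is $W'-W$, and it decreases at rate $\min(N',k)-\min(N,k)$.

(b) If $s'$ has $n$ jobs, then $\int_0^t(N'-N)\,du\le\delta(n+A(t))$.

(c) If the second system eventually empties, then $\int_0^\infty(N'-N)\,du\ge\delta$.

For two arbitrary states at distance $d$, each with at most $n$ jobs, the distance never increases. Moreover,
$$\int_0^t|N'-N|\,du\le d\,(n+A(t)),\qquad\int_0^\infty|\min(N',k)-\min(N,k)|\,du\le d.$$

*Proof.* List sizes in decreasing order, padded with zeros. We claim that at all times
$$s'_{l+1}\le s_l\le s'_l\quad\text{for every }l.$$
Equivalently, for every $r\ge0$, the second system has either zero or one more job larger than $r$. In this form the claim holds initially, and arrivals preserve it. Between events there are two cases.

- If $N'=N$, both systems serve the same indices, so $s'_l-s_l$ is constant. If $s_l$ is served, then $s'_{l+1}$ is served or is zero.
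- If $N'=N+1$, then $s_l$ is served exactly when $s'_{l+1}$ is, so $s_l-s'_{l+1}$ is constant. If $s'_l$ is served, then $s_l$ is served or is zero.

This proves the claim, and (a) and (c) follow.

When $N'=N+1$, the smallest job of the second system has size at most $W'-W\le\delta$, and it is in service. Each job is in this situation for time at most $\delta$, which gives (b). For two arbitrary states, change one coordinate at a time. $\square$

**Lemma 6.2 (Marks are derivatives).** Fix a time $t$. Give one initial job size $v$ and mark $+$. Optionally, give a second job size $v^*-v$ and mark $-$, where $v^*$ is a constant. Let $v$ range over a bounded interval.

The ordered completion times, capped at $t$, are Lipschitz in $v$. So is the state at time $t$. Outside a finite set of $v$, a small change in $v$ preserves the order of events up to $t$. Each completion time and each size then has derivative $+1$ if the job holds only the $+$ mark, $-1$ if it holds only the $-$ mark, and $0$ otherwise.

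In particular, with one mark, $\frac d{dv}\int_0^tN\,du=H_t$ outside a finite set.

*Proof.* The Lipschitz claims follow from Lemma 6.1, because $\int_0^t|N-N'|$ is the $\ell_1$ distance between the ordered capped completion times.

For the rest, we use induction over events. We split the range of $v$ into finitely many intervals on which the order of jobs and events so far is fixed. On each interval, all times and sizes are affine in $v$. Two affine functions either coincide or agree at no more than one point. So deciding the next event, or the rank of an arriving job, needs only finitely many further splits.

Arrival times have slope 0. A completion time has the same slope as the size of the completing job. An event of slope 0 changes no other job's slope.

A completion of slope $\pm1$ coincides with no other event, except at finitely many $v$. If a job enters service in its place, that job starts at a time of slope $\pm1$, which is added to the slope of its size. This is exactly the rule for passing marks, including their cancellation when they merge. $\square$

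### 6.2 Settlement

**Lemma 6.3.** Every SAS episode is feasible, and it ends with SAS and the reference in the same state.

Suppose both systems have at least $k$ lower jobs during the first $h\ge\delta$ time units of an episode. Let $d(h)$ be their distance at time $h$. Let $M$ be $n^*$ plus the number of arrivals in the episode. Then
$$\int_h^{\mathrm{end}}(N^{\mathrm{SAS}}-N^{\mathrm{SRPT}\text{-}k})\,dt\le2M\,d(h).$$

*Proof.* **First settlement.** Relative to the reference, the swap decreases one lower size by some $\zeta\le\delta$ and increases another by $\zeta$. Afterwards, both sets of lower jobs follow SRPT-$k$ with the same arrivals. By Lemma 6.1(a), their numbers differ by at most one.

If SAS needs one more server, the reference has fewer than $k$ lower jobs, so it is serving $g$. If SAS needs one fewer, the reference has at least one lower job. Then at least $k$ jobs are ahead of $g'$, so the reference is not serving $g'$. Both exceptions are therefore feasible.

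Every lower job in SAS is at most as large as $g$ is in the reference. This is true at the start and for each new lower arrival. It remains true because, whenever the reference serves $g$, SAS has at most $k$ lower jobs and serves them all. So both sets of lower jobs are empty when $g$ completes in the reference.

The two sets had equal work, so the two exceptions lasted equally long, say for time $e$. By Lemma 6.1, $e\le\zeta<1$. In the reference, $g'$ exceeds $g$ by at least 1, so SAS does not finish $g'$ during this stage. At the end of the stage, SAS differs from the reference in only two ways: $g$ has size $e$, and $g'$ is smaller by $e$.

**Second settlement.** The lower jobs of SAS are now those of the reference, plus one job of size $e$. This job is smaller than $g'$ is in the reference. By the same argument, the exception is feasible, and both lower sets are empty when $g'$ completes in the reference.

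By Lemma 6.1(a), the exception lasts exactly time $e$. So $g'$ has also completed in SAS by then, and the two states agree.

**Cost.** No exception occurs before time $h$, so $e\le d(h)$ by Lemma 6.1. In each stage, the excess number of jobs in SAS is at most its excess number of lower jobs. By Lemma 6.1, the first settlement contributes at most $Md(h)$ after time $h$. The second contributes at most $Me$. $\square$

## 7 Conclusion

For every fixed $k\ge2$ and every job size distribution with finite mean, the additive suboptimality of SRPT-$k$ stays bounded away from zero as $\rho\to1$. At each fixed load, Practical SEK with a small enough threshold already beats SRPT-$k$. For bounded job sizes, it achieves the optimal order of improvement in heavy traffic.

Three questions remain open here. We do not determine the exact order of the gap for unbounded sizes. We do not identify the SAS target explicitly. Finally, our analysis of Practical SEK needs a small threshold, and we make no claim about the larger thresholds simulated in [3].

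## Appendix A: Proof of Lemma 5.2

The chain length is at most $n$ plus the number of arrivals before the system empties. If $F$ is bounded, Lemma 5.1(b), with $r$ equal to the maximum size, gives the result.

Now let $F$ be arbitrary and $\rho\le\rho_1<1$. Fix $r$ and $\psi$ as in Lemma 5.1(b) at load $\rho_1$. Let $B>\max(r,1)$ be a large level, to be chosen.

Call the mark *high* when the marked job is larger than $B$, and *low* otherwise. Let $Q$ be the number of high periods, and let $\Lambda$ be the total low time. Both have finite mean by Lemma 5.1(b).

**Counting marked jobs.** Call an arrival a *follower* if it is placed behind the marked job. Only initial jobs and followers can ever hold the mark.

An arrival of size $v$ is a follower only if the marked job has size at most $v$. Within one high period, this is impossible for $v\le B$. For $v>B$, the marked job has fewer than $2k$ jobs ahead of it when its size is first at most $v$. By Lemma 5.1(a), the period then lasts a further expected time of at most $3v/(1-\rho_1)$. So the expected number of followers per high period is at most
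$$\beta=\frac{3\lambda^*\mathbb E[S;S>B]}{1-\rho_1}.$$
We take $B$ large enough that $\beta\le1$. It follows that
$$\mathbb E[H]\le n+\lambda\mathbb E[\Lambda]+\beta\mathbb E[Q],\qquad\mathbb E[Q]\le n+\lambda\mathbb P(S>B)\mathbb E[\Lambda]+\beta\mathbb E[Q].\tag{5}$$

**Bounding the low time.** Let $U$ be the sum of $\psi(\min(v,B))$ over the sizes $v$ present. Each job contributes at most $(k+1)B$.

During low time, arrivals raise $U$ at mean rate at most $k-k(1-\rho_1)/2$. Service lowers $U$ at rate at least $k$, unless fewer than $k$ jobs have size at most $B$ and all of those have size at most $r$.

In such an exceptional state, every waiting job is larger than $B$. With probability at least $e^{-\lambda r}$, the mark then disappears or becomes high within time $r$. So the expected exceptional time is at most $re^{\lambda r}(1+\mathbb E[Q])$.

At the end of a high period, the marked job is in service. The new jobs then present are that period's followers and at most $k-1$ others. Hence
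$$\tfrac12k(1-\rho_1)\mathbb E[\Lambda]\le(k+1)B\big(n+(k+\beta)\mathbb E[Q]\big)+kre^{\lambda r}(1+\mathbb E[Q]).$$
Thus $\mathbb E[\Lambda]\le C_1B(n+\mathbb E[Q])$, where $C_1$ does not depend on $B$.

**Choosing $B$.** Since $\mathbb E[S]<\infty$, both $\beta$ and $B\,\mathbb P(S>B)$ tend to 0 as $B\to\infty$. Choose $B$ with $\lambda^*C_1B\,\mathbb P(S>B)+\beta\le1/2$. Then (5) gives $\mathbb E[Q]\le3n$, and hence $\mathbb E[H]\le Cn$. $\square$

## Appendix B: Proof of Lemma 5.3

We may assume $v_0\le z$. When the initial job reaches size $v_0$, it is in service. With probability at least some $\gamma_0>0$, exactly $k$ jobs arrive in the next $v_0$ time units, all with sizes in $J$. They are placed behind it, so the mark is passed on. Thus $\Phi(v)\ge1+\gamma_0$ for all $v\ge v_0$ and $\rho\in[\rho_0,1)$. This proves the lemma for $I=[\rho_0,\rho_1]$.

Now let $F$ be bounded, and let $B$ be the maximum of its support. Assume also that $v_0<B/2$. For $v\in[v_0,B]$, the event of no arrivals gives $\Phi(v)\ge e^{-\lambda^*B}\Phi(v_0)$. Also, $\Phi(v)-1\ge\Phi(v)\gamma_0/(1+\gamma_0)$. So it suffices to show that $\Phi(v_0)\ge c/(1-\rho)$, where $c$ may depend on $v_0$. Start from one marked job of size $v_0$, and let $\Lambda$ be the lifetime of the mark.

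**The mark lives long.** With probability bounded below, exactly $4k$ jobs arrive in the first $v_0$ time units, all larger than $B/2$. The work at time $v_0$ is then at least $3kB/2$.

While the work exceeds $kB$, more than $k$ jobs are present. The mark then survives and all servers are busy. By Wald's identity, the work takes expected time at least $B/(2(1-\rho))$ to fall to $kB$. So $\mathbb E[\Lambda]\ge c/(1-\rho)$.

**A long life requires many completions.** A job is in service when it receives the mark. While in service at size $v$, it is preempted at rate at most $\lambda$. After a preemption, the work ahead of it is at most $kv$, and that work is served at rate $k$ until the job resumes. So the expected wait is at most
$$\frac{kv}{k-\lambda\mathbb E[S;S<v]}\le\frac{kv}{\lambda\mathbb E[S;S\ge v]}\le\frac k{\lambda\mathbb P(S\ge v)}.$$
Let $\phi(v)$ be the expected number of jobs that hold the mark at size $v$. Then
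$$\mathbb E[\Lambda]\le\int_0^B\phi(v)\Big(1+\frac k{\mathbb P(S\ge v)}\Big)dv.$$

We always have $\phi(v)\le\Phi(v_0)$. For $v>B/2$, the jobs counted by $\phi(v)$ arrive during the mark's lifetime, so $\phi(v)\le\lambda\mathbb P(S\ge v)\mathbb E[\Lambda]$.

Let $\kappa=\min\big(B/2,\,1/(2(k+1)\lambda^*)\big)$. The range $v>B-\kappa$ contributes at most $\mathbb E[\Lambda]/2$ to the integral. The rest contributes at most $C\Phi(v_0)$, since $\mathbb P(S\ge B-\kappa)>0$. As $\mathbb E[\Lambda]$ is finite, $\Phi(v_0)\ge\mathbb E[\Lambda]/(2C)$, which completes the proof. $\square$

## Appendix C: Proof of Lemma 5.8

(a) Call a time *clear* if no job smaller than $L$ is waiting. At a clear time, both marked jobs are in service.

At other times, the total size of the jobs smaller than $L$ falls at rate $k$. It rises at mean rate $\lambda^*\mathbb E[S;S<L]<k$. So the expected wait for a clear time is at most a constant times this total size. Initially the total size is at most $nL$. At time $2L$ after a clear time, its conditional mean is bounded by a constant.

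It therefore suffices to show that, from any clear state, the marks merge within time $2L$ with probability bounded below. We describe an event that forces this, in three phases.

**Phase 1: moving one mark to a backlog job.** Allow no arrivals. Let the marked sizes be $a\le a'$. Wait until time $a$ if $a'-a\ge L/2$, and until time $a'$ otherwise.

At that moment, one mark has just passed to a job of size $L$, which we call the *rear* job. The other mark is on a job in service ahead of it, of size at least $L/2\ge4z$. We call that the *front* job.

**Phase 2: opening a gap.** While the front job has size at least $2z$, proceed as follows. Whenever the rear job is in service, require an arrival within time $z/(8k)$, with size in $J$, restarting this clock after each arrival. Allow no other arrivals until the front job reaches size $z$.

These arrivals occur only while the rear job is in service, so at most $k$ jobs are ever ahead of it. All of those jobs are in service, including the front job. Each arrival occupies a server for time greater than $z$, so there are at most $k(L/z+1)\le2kL/z$ arrivals.

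The rear job thus receives at most $L/4+2z$ service before the front job completes. It stays larger than $2z$, and hence behind every arrival.

**Phase 3: aligning the marks.** When the front job has size $z$, let $p\le k-1$ be the number of jobs between the front and rear jobs. Require exactly $k-1-p$ arrivals in the next $z$ time units, all with sizes in $J$.

These arrivals are placed between the two jobs. So when the front job completes, exactly $k-1$ jobs lie between them. The rear job enters service in its place, and the marks merge.

The three phases take time at most $2L$. They require a bounded number of arrivals, each in a window whose length is bounded below. Their probability is therefore bounded below, uniformly over clear states.

(b) Since $s$ and $s'$ have equal sums, one can be turned into the other by transfers between pairs of coordinates. The transfers have total size $\|s-s'\|/2$ and keep all coordinates in $[0,L]$.

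Mark the two coordinates of a transfer. By Lemma 6.2, the ordered completion times move, in $\ell_1$, at a rate no greater than the number of completions up to the merge time $\tau$. This number is at most $n+A(\tau)+k\tau/L$. By part (a) and Wald's identity, its mean is at most $Cn$. Integrating over the transfers proves the bound. $\square$
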